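# On Nonlinear Associative Recall in a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Poggio's polynomial associative memory is built from optimal corrections of degree 0, 1, 2, …, k, and the whole sequence is then repeated indefinitely. This paper asks when the repetition can be omitted, so that each degree is used once and never revised. If the keys have a density with finite moments, a single pass leaves some outputs almost unrecalled, however high the degree. If the keys lie on the unit sphere of any norm on $\mathbb R^r$, it converges for every key distribution and every square-integrable output.

For Hölder outputs of exponent $0<s\le1$, and keys in a closed region with interior on such a sphere, the worst mean square error at degree $k$ is $k^{-2s+o(1)}$ when the region contains no two opposite keys, and $k^{-\min(2s,1)+o(1)}$ when it does. The upper bounds do not depend on the number of keys. The continuous normalizations for which the pass always converges are determined up to uniform closure.

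## 1. Introduction

Poggio (1975) considered the polynomial mapping of degree $k$ which best associates, in the least squares sense, the columns of a key matrix $X$ with those of an output matrix $Y$. His method fits a constant, corrects the error by a linear form, corrects the new error by a quadratic form, and continues up to degree $k$. One such pass need not be optimal (his Theorem 4.1). He therefore repeats it and obtains the optimum in the limit (his Theorem 4.2).

There is another way to continue: go on to degree $k+1$ and never return. A memory of this kind grows by adding terms, without changing any stored coefficient. For $n$ pairwise nonproportional keys it is exact by degree $n-1$, since forms of that degree interpolate any data. This says nothing about a degree which is small compared with the number of keys. I ask whether a single pass gives good recall at a degree independent of that number.

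Let $\mu$ be a probability distribution of keys on $\mathbb R^r$, $r\ge2$, with finite moments. Let $H_k$ be the space of forms (real homogeneous polynomials) of degree $k$, and $P_k$ the orthogonal projection onto it in $L^2(\mu)$. The output components can be treated separately. For one component $f\in L^2(\mu)$ the *single pass* is

$$E_{-1}=f,\qquad g_k=P_kE_{k-1},\qquad E_k=E_{k-1}-g_k\qquad(k\ge0).\tag{1.1}$$

Thus

$$E_k\perp H_k,\qquad \|E_{k-1}\|_\mu^2=\|E_k\|_\mu^2+\|g_k\|_\mu^2.\tag{1.2}$$

When $\mu$ is uniform on the columns of $X$ and $k\ge1$, $P_k$ is Poggio's matrix $C_k^\dagger C_k$, where the columns of $C_k$ are the tensor powers $x^{\otimes k}$ of the keys. I call the pass *effective* for $\mu$ if $\|E_k\|_\mu\to0$ for every $f$.

The answer depends on whether the keys are normalized. The pass is never effective for keys with a density, and it is always effective on the unit sphere $S$ of a norm $\|\cdot\|$. To state the rate, let $\Lambda_s$, $0<s\le1$, consist of the functions on $S$ with $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|^s$. For closed $K\subset S$ put

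$$R_k(K,s)=\sup\{\|E_k\|_\mu^2:\ \mu(K)=1,\ f\in\Lambda_s\}.$$

The main result is that, if $K$ has nonempty interior in $S$,

$$R_k(K,s)=\begin{cases}k^{-2s+o(1)},&K\cap(-K)=\emptyset,\\ k^{-\min(2s,1)+o(1)},&K\cap(-K)\ne\emptyset.\end{cases}\tag{1.3}$$

The order is exactly $k^{-2s}$ for $s<1$ in the first case and for $s<1/2$ in the second. In these ranges, on Euclidean and polyhedral spheres, infinitely many passes improve the worst error by at most a constant factor.

Two lines of earlier work are relevant. The first concerns products of projections. Periodic products converge (Halperin, 1962), while nonperiodic ones may diverge (Kopecká and Paszkiewicz, 2017). The closest result known to me is that of Kwapień and Mycielski (2001), from whom the word "effective" is taken. They settle the case of stationary sequences of vectors, which corresponds here to scalar complex keys of modulus one. Haller and Szwarc (2005) and Jorgensen *et al.* (2019) give equivalent formulations of effectiveness for general vectors and projections. Multilevel residual correction has known rates when the scales shrink geometrically and the data are well distributed (Le Gia *et al.*, 2010). The spaces $H_k$ are in general neither stationary nor nested, their dimensions grow, and here the distribution on $S$ is arbitrary. I know of no earlier convergence theorem in this setting.

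The second line concerns approximation by forms. Kroó conjectured that sums of two forms are dense in $C(S)$. After partial results by Varjú (2007), Benko and Kroó (2009), Totik (2013) and others, this was proved by Colbrook (2026), uniformly over norms. That theorem approximates one fixed function, whereas the pass must approximate all its own earlier corrections at once. I need, and prove, a stronger statement: the approximants can be chosen with small total variation as the degree changes.

Section 2 treats keys which are not normalized. Section 3 proves the approximation theorem, and Section 4 turns it into inequalities for the generating series of the errors. Sections 5 and 6 give the upper and lower bounds in (1.3). Nonconvex normalizations are considered in Section 7. Two auxiliary lemmas are proved in the Appendix.

I write $|x|$ for a Euclidean length, $f^+$ and $f^-$ for the even and odd parts of $f$, and $c,C$ for positive constants which may change from line to line. Hölder functions on a subset are extended with the same bounds when necessary (McShane, 1934).

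## 2. Keys of Variable Length

Choose forms $\phi_{k,i}\in H_k$ which give an orthonormal basis of the range of $P_k$, and define

$$\kappa_k(x)=\sum_i\phi_{k,i}(x)^2,\qquad \rho_\mu(x)=\limsup_{k\to\infty}\kappa_k(x)^{1/(2k)}.$$

Then $\rho_\mu(\lambda x)=|\lambda|\rho_\mu(x)$ for $\lambda\ne0$. For an atomless distribution, the pass can be effective only if the keys are normalized with respect to this function.

**Theorem 2.1**

*Let $\mu$ have no atoms. Either $\rho_\mu=1$ almost everywhere, or for every $\eta>0$ there is an $f$ with $\|f\|_\mu=1$ and $\|E_k\|_\mu\ge1-\eta$ for all $k$. The second alternative holds whenever $\mu$ has a nonzero absolutely continuous part.*

*Proof:* Since $\int\kappa_k\,d\mu\le(k+1)^r$, the series $\sum(k+1)^{-r-2}\kappa_k$ converges almost everywhere. Hence $\rho_\mu\le1$ almost everywhere.

If $\rho_\mu<1$ with positive probability, then $\sum\kappa_k$ is bounded on a set $\Omega$ of positive measure. As $\mu$ has no atoms, there is an infinite orthonormal sequence $f_j$ supported on $\Omega$. By Bessel's inequality,

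$$\sum_j\sum_k\|P_kf_j\|_\mu^2\le\int_\Omega\sum_k\kappa_k\,d\mu<\infty.$$

Some $f=f_j$ therefore satisfies $\sum_k\|P_kf\|_\mu^2\le\eta^2$. By (1.2), $\sum\|g_k\|_\mu^2\le1$, and so

$$1-\langle f,E_k\rangle=\sum_{i\le k}\langle P_if,g_i\rangle\le\eta.$$

Finally, the Borel set $\{\rho_\mu=1\}$ meets each ray at most once, so it has Lebesgue measure zero. ∎

The theorem covers Gaussian keys. Failure can also occur for very simple outputs. Let $\mu$ be uniform in the Euclidean ball and let $f$ be radial. By symmetry the odd corrections vanish and $g_{2j}$ is a multiple of $|x|^{2j}$. From $\int|x|^{2j}d\mu=r/(r+2j)$, the angle $\theta_j$ between $|x|^{2j}$ and $|x|^{2j+2}$ satisfies

$$\sin^2\theta_j=\frac4{(r+4j+2)^2}\le\frac1{r+4j}-\frac1{r+4j+4}.$$

Since $E_{2j}\perp|x|^{2j}$, the next correction removes at most the fraction $\sin^2\theta_j$ of the squared error. Thus $\|E_k\|_\mu^2\ge(1-1/r)\|E_0\|_\mu^2$ for all $k$. Even for $f=|x|^2$, the entire pass recovers at most the fraction $1/r$ of the variance.

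## 3. Approximation with Varying Degree

In Sections 3–6, $S$ is the unit sphere of a norm. Every norm on $\mathbb R^r$ is within a factor $\sqrt r$ of a Euclidean one (John, 1948). I can therefore choose the Euclidean length so that $u(x)=|x|^2$ satisfies

$$\gamma\le u\le\tfrac12\quad\text{on }S,\qquad\gamma=1/(2r).\tag{3.1}$$

Put $\Delta(x,x')=\min(\|x-x'\|,\|x+x'\|)$. On $S$ this is comparable to the angle between the lines through $x$ and $x'$, with constants depending only on $r$.

**Lemma 3.1**

*There are $a,\vartheta\in(0,1)$, depending only on $r$, with the following property. Let $\ell_1,\dots,\ell_n$ be linear forms with $|\ell_i|\le1$ on $S$, and let $q=\lfloor an\rfloor$. Then some $D\in H_{2(n-q)}$ satisfies*

$$|\ell_1^2\cdots\ell_n^2-u^qD|\le\vartheta^n\quad\text{on }S.$$

*Proof:* Write $\ell_i^2=u+(\ell_i^2-u)$ and expand the product. By (3.1), both summands have modulus at most $1-\gamma$. The terms with at least $q$ factors $u$ give $u^qD$. The others contribute at most

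$$(1-\gamma)^n\sum_{j<q}\binom nj\le\big[(1-\gamma)(e/a)^a\big]^n.$$

The bracket is less than one for small $a$. ∎

For a sequence $b_m$ indexed by $n\le m<2n$, define the norm

$$V_n(b_m)=\max_m|b_m|+\sum_{m=n}^{2n-2}|b_{m+1}-b_m|.$$

**Theorem 3.1**

*For $0<\varepsilon<1$ and $n\ge n_0(r,\varepsilon)$ there are linear maps $J_m:C(S)\to H_{2m}$, $n\le m<2n$, such that, with $h_m=J_m1$,*

$$V_n\big(h_m(x)-1\big)\le\varepsilon,\tag{3.2}$$

$$V_n\big(J_mf(x)-h_m(x)f(x)\big)\le Cn^{-s}\tag{3.3}$$

*for all $x\in S$, $0<s\le1$ and even $f\in\Lambda_s$. The constant $C$ depends only on $r$.*

The bound on the maximum in (3.2) is Colbrook's theorem. The variation bounds are the new part. As in Totik (2013) and Colbrook (2026), the construction sums local approximations.

*Proof:* Put $\eta=\varepsilon/16$ and $q=\lfloor an\rfloor$. For large $n$, Lemma A-2 gives finitely many points $z\in S$ and forms $p_z\in H_{2q}$ for which $\chi_z=p_z/u^q$ satisfies

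$$\chi_z\ge0,\qquad\sum_z\chi_z=1,\qquad\sum_z\chi_z(x)\Delta(x,z)\le C_1/n.\tag{3.4}$$

Call $\{x\in S:\Delta(x,z)\le C_1/(\eta n)\}$ the cap of $z$.

Fix $z$. By a volume comparison, its cap contains an $\eta/n$-net $x_1,\dots,x_N$ for $\Delta$, where $N$ depends only on $r$ and $\eta$ (repetitions are allowed). Choose linear forms with $\ell_i(x_i)=1$ and $|\ell_i|\le1$ on $S$. Put $v_i=\ell_i^{2n}$ and $\bar v=\max_iv_i$. Then $\bar v\le1$ on $S$, and $\bar v\ge(1-\eta/n)^{2n}\ge1-2\eta$ on the cap.

On $[0,\infty)^N$ define

$$\Psi_i(v)=\bar v\,\frac{(v_i-(1-\eta)\bar v)_+}{\sum_j(v_j-(1-\eta)\bar v)_+},\qquad\Psi_i(0)=0.$$

These functions are nonnegative, continuous and homogeneous of degree one, and their sum is $\bar v$. At each point of $S$ the sequence

$$b_m=\sum_i\Psi_i(v)\,\ell_i^{2(m-n)}$$

is nonincreasing and lies in $[0,1]$. On the cap, for $m<2n$,

$$b_m\ge\sum_i\Psi_i(v)v_i\ge(1-\eta)\bar v^2\ge1-5\eta.$$

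Hence $V_n(b_m-1)$ is at most $2$ on $S$ and at most $10\eta$ on the cap.

By Lemma A-1, for large $n$ each $\Psi_i(v)$ is within $\eta/(2N)$ of a form of degree $n$ in $\ell_1^2,\dots,\ell_N^2$. The sum of the absolute coefficients of this form is bounded in terms of $r$ and $\eta$. Apply Lemma 3.1 to each monomial. For $n\ge n_0(r,\varepsilon)$ this gives $D_i\in H_{2(n-q)}$ with $|u^qD_i-\Psi_i(v)|\le\eta/N$ on $S$. Set

$$G_{z,m}=\sum_iD_i\,\ell_i^{2(m-n)}\in H_{2(m-q)}.$$

Since $V_n(\ell_i^{2(m-n)})\le2$,

$$V_n(u^qG_{z,m}-1)\le\begin{cases}12\eta&\text{on the cap of }z,\\4&\text{on }S.\end{cases}\tag{3.5}$$

Now define

$$J_mf=\sum_zf(z)\,p_zG_{z,m}=\sum_zf(z)\,\chi_z\,u^qG_{z,m}.$$

By (3.4), the points $z$ whose caps miss $x$ have total weight $\sum\chi_z(x)\le\eta$. Thus (3.5) gives $V_n(h_m-1)\le16\eta$, which is (3.2). For even $f\in\Lambda_s$ one has $|f(z)-f(x)|\le\Delta(x,z)^s$. The left side of (3.3) is therefore at most $5\sum_z\chi_z(x)\Delta(x,z)^s\le5(C_1/n)^s$, by concavity. ∎

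## 4. The Generating Series

Let $\mathcal A$ be the set of series $\sum_{j\ge0}B_j(x)\zeta^j$ in which $B_j\in H_j$ and $\max_S|B_j|$ grows at most polynomially. They converge for $|\zeta|<1$. Since $H_iH_j\subset H_{i+j}$, they form an algebra.

For a scalar function $w(\zeta)$, write $B\sim w$ on $K$ if for every $\eta>0$ there is a constant $C_\eta$ with

$$|B(x,\zeta)-w(\zeta)|\le\eta|w(\zeta)|+C_\eta\qquad(x\in K,\ |\zeta|<1).$$

This implies $B^2\sim w^2$. All fractional powers below are principal values.

**Lemma 4.1**

*For $0<\beta<1$ there is an $F\in\mathcal A$ with $F\sim(1-\zeta^2)^{-\beta}$ on $S$, and with the following property. For each $f\in\Lambda_s$, $s\ne\beta$, some $\Phi_f\in\mathcal A$ satisfies*

$$|\Phi_f-F\,(f^++\zeta f^-)|\le C\big(1+|1-\zeta^2|^{s-\beta}\big)\quad\text{on }S.\tag{4.1}$$

*The constants depend only on $r,\beta,s$ and, for $C_\eta$, on $\eta$.*

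*Proof:* Use Theorem 3.1 on the blocks $n\le m<2n$, for all sufficiently large powers $n$ of two, with tolerances $\varepsilon_n\to0$ depending only on $r$. Put $J_m=0$ for the remaining small $m$. Write $(1-z)^{-\beta}=\sum c_mz^m$. The $c_m$ decrease and are $O(m^{\beta-1})$. Define

$$F=\sum_mc_mh_m\zeta^{2m},\qquad\Phi_f=\sum_mc_m(J_mf)\,\zeta^{2m}\quad(f\text{ even}).$$

With $y=|1-\zeta^2|$, summation by parts gives

$$\Big|\sum_{n\le m<2n}c_mb_m\zeta^{2m}\Big|\le Cn^{\beta-1}\min(n,1/y)\,V_n(b_m).$$

Splitting at $n=1/y$ shows that, for $0\le s\le1$ and $s\ne\beta$,

$$\sum_{n=1,2,4,\dots}n^{\beta-s-1}\min(n,1/y)\le C(1+y^{s-\beta}).$$

Together with (3.3), these estimates prove (4.1) for even $f$. With $s=0$ and (3.2), they show that the blocks with $\varepsilon_n\le\eta$ contribute at most $C\eta y^{-\beta}$ to $F-(1-\zeta^2)^{-\beta}$. The finitely many other terms are bounded. Hence $F\sim(1-\zeta^2)^{-\beta}$.

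For odd $f$ use the standard decomposition $f=\sum_ix_if_i$ in orthonormal coordinates, where $f_i=x_if/u$ is even and belongs to $C\Lambda_s$. Take $\Phi_f=\sum_i\zeta x_i\Phi_{f_i}$. In general, add the series for $f^+$ and $f^-$. ∎

The errors of the pass have the generating series

$$\mathcal E=\sum_{j\ge0}E_j\zeta^j,\qquad\mathcal D=\sum_{j\ge0}jE_j\zeta^j.$$

From (1.1),

$$\sum_jg_j\zeta^j=f-(1-\zeta)\mathcal E,\qquad\sum_jjg_j\zeta^j=\zeta\mathcal E-(1-\zeta)\mathcal D.\tag{4.2}$$

Fix $k\ge1$, and let $\iint$ denote the mean with respect to $\mu$ and to the uniform measure on the circle $|\zeta|=1-1/(2k)$. Parseval's identity and the monotonicity of $\|E_j\|_\mu$ give

$$\iint|\mathcal E|^2\ge\frac k4\|E_k\|_\mu^2,\qquad\iint|\mathcal D|^2\ge\frac{k^3}{12}\|E_k\|_\mu^2.\tag{4.3}$$

On this circle $|1\pm\zeta|\ge1/(2k)$. The mean of $|1\pm\zeta|^{-p}$ is $O(1)$ for $p<1$ and $O(k^{p-1})$ for $p>1$.

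Generating series were used for the stationary problem by Kwapień and Mycielski (2001). The next lemma combines them with a multiplier chosen to make a real part positive, an idea familiar from stability theory (Zames and Falb, 1968).

**Lemma 4.2**

*Let $\mu(K)=1$, $B\in\mathcal A$ and $B\sim w$ on $K$. Suppose that $w$ is continuous and has no zeros in the open disc, that $|w|\to\infty$ as $\zeta\to1$, and that $|\arg((1-\zeta)w)|\le\theta<\pi/2$. Put $W=|(1-\zeta)w|$. There is a constant $A$ such that $M=B+A$ satisfies*

$$\iint W|\mathcal E|^2\le C\iint\frac{|Mf-\Phi|^2}W\quad\text{for every }\Phi\in\mathcal A,\tag{4.4}$$

$$\iint W|\mathcal D|^2\le C\iint\frac{|M\mathcal E|^2}W.\tag{4.5}$$

*Here $A$ and $C$ depend only on $w$, $\theta$ and the constants $C_\eta$.*

*Proof:* Put $\eta=\frac14\cos\theta$. Since $\operatorname{Re}(1-\zeta)\ge\frac12|1-\zeta|^2$ in the disc, for $A\ge0$ one has

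$$\operatorname{Re}\big((1-\zeta)M\big)\ge3\eta W-C_\eta|1-\zeta|+\tfrac12A|1-\zeta|^2.$$

Choose $y_0>0$ so that $C_\eta\le\eta|w|$ when $|1-\zeta|\le y_0$, and take $A=2C_\eta/y_0$. Then

$$\operatorname{Re}\big((1-\zeta)M\big)\ge2\eta W\qquad(x\in K,\ |\zeta|<1).\tag{4.6}$$

The coefficient of $\zeta^j$ in $M\sum_ig_i\zeta^i-\Phi$ belongs to $H_j$, so it is orthogonal to $E_j$. The same holds for $M\sum_iig_i\zeta^i$. By Parseval's identity and (4.2),

$$\iint(1-\zeta)M|\mathcal E|^2=\iint(Mf-\Phi)\overline{\mathcal E},\qquad\iint(1-\zeta)M|\mathcal D|^2=\iint\zeta M\mathcal E\,\overline{\mathcal D}.$$

Take real parts, use (4.6) on the left, and apply the Cauchy–Schwarz inequality with weight $W$ on the right. ∎

## 5. The Error of a Single Pass

**Theorem 5.1**

*The pass is effective for every distribution on the unit sphere of every norm on $\mathbb R^r$. For $0<s<1/2$ and $f\in\Lambda_s$,*

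$$\|E_k\|_\mu^2\le C(r,s)\,k^{-2s}\qquad(k\ge1).$$

*Proof:* Choose $\beta$ with $\max(2s,\frac12)<\beta<s+\frac12$, and take $F$ from Lemma 4.1. For $w=(1-\zeta^2)^{-\beta}$,

$$(1-\zeta)w=(1-\zeta)^{1-\beta}(1+\zeta)^{-\beta}.$$

In the disc $|\arg(1-\zeta)|+|\arg(1+\zeta)|<\pi/2$, so the argument of this function has modulus at most $\beta\pi/2$. Lemma 4.2 applies with $B=F$ and $W=|1-\zeta|^{1-\beta}|1+\zeta|^{-\beta}$. Now

$$Mf-\Phi_f=Af+(1-\zeta)Ff^-+\big[F\,(f^++\zeta f^-)-\Phi_f\big].$$

By (4.1) its modulus is at most $C(W+|1-\zeta^2|^{s-\beta})$. Hence (4.4) gives

$$\iint W|\mathcal E|^2\le C\iint\Big(W+|1-\zeta|^{2s-\beta-1}|1+\zeta|^{2s-\beta}\Big)\le Ck^{\beta-2s}.$$

Since $W\ge ck^{\beta-1}$, the left side is at least $ck^\beta\|E_k\|_\mu^2$ by (4.3). This proves the bound.

Hölder functions are dense in $L^2(\mu)$, and $f\mapsto E_k$ is a linear contraction. Effectiveness follows. ∎

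The constant does not depend on the norm, so the norm may be chosen after the keys are known. A finite set of keys lies on some unit sphere whenever each key $x^j$ has a linear form $\ell_j$ with $\ell_j(x^j)=1\ge|\ell_j(x^i)|$ for all $i$. One can take the norm $\max(\max_j|\ell_j(x)|,\varepsilon|x|)$ with small $\varepsilon$.

The restriction $s<1/2$ comes from the singularity at $\zeta=-1$, which reflects the alternation of even and odd degrees. It can be cancelled when opposite keys are excluded.

**Theorem 5.2**

*Let $K\subset S$ be closed, with $\|x+x'\|\ge\delta>0$ for all $x,x'\in K$. For $0<s<1$, $f\in\Lambda_s$ and every distribution on $K$,*

$$\|E_k\|_\mu^2\le C(r,s,\delta)\,k^{-2s}\qquad(k\ge1).$$

*Proof:* Take $\beta=(1+s)/2$. The Lipschitz function $\psi(x)=(1-\operatorname{dist}(x,K)/\delta)_+$ is one on $K$ and zero on $-K$. On $K$ one therefore has $\psi^\pm=1/2$ and $(\psi f)^\pm=f/2$. Put $B=2\Phi_\psi$ and $\Phi=2\Phi_{\psi f}$. Lemma 4.1, with exponents $1$ and $s$ respectively, gives on $K$

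$$B=(1+\zeta)F+O(1),\qquad|Bf-\Phi|\le C|1-\zeta^2|^{s-\beta}.\tag{5.1}$$

Since $(1+\zeta)^{1-\beta}=2^{1-\beta}+O(|1-\zeta|)$, it follows that $B\sim2^{1-\beta}(1-\zeta)^{-\beta}$ on $K$.

First apply Lemma 4.2 to $B^2\sim4^{1-\beta}(1-\zeta)^{-1-s}$. Here $\theta=s\pi/2$, and $W$ is a constant multiple of $|1-\zeta|^{-s}$. By (5.1),

$$|(B^2+A)f-B\Phi|^2\le C|1-\zeta|^{-2}|1+\zeta|^{s-1}.$$

As $B\Phi\in\mathcal A$, (4.4) yields

$$\iint|1-\zeta|^{-s}|\mathcal E|^2\le C\iint|1-\zeta|^{s-2}|1+\zeta|^{s-1}\le Ck^{1-s}.\tag{5.2}$$

Next apply Lemma 4.2 to $B$ itself. By (4.5) and (5.2),

$$\iint|1-\zeta|^{1-\beta}|\mathcal D|^2\le C\iint|1-\zeta|^{-1-\beta}|\mathcal E|^2\le Ck^{1+\beta-s}\,k^{1-s}.$$

By (4.3), the left side is at least $ck^{\beta+2}\|E_k\|_\mu^2$. ∎

Theorem 5.2 applies to keys which are probability vectors, with $\delta=2$. It also applies to nonnegative patterns scaled to maximum intensity one, with $\delta=1$.

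## 6. Optimality of the Rates

**Theorem 6.1**

*If $K$ has nonempty interior in $S$ and $0<s\le1$, then $R_k(K,s)\ge ck^{-2s}$ for all $k\ge1$, with $c>0$ independent of $k$.*

*Proof:* The set $K$ contains an arc $\lambda(t)(a+tb)$, $|t|\le1$, where $a,b$ are linearly independent. The function $\lambda(t)=1/\|a+tb\|$ is positive and has a Lipschitz constant $L$. Let $\mu$ be uniform on $n$ points of the arc with equally spaced values of $t$. On these points $H_j$ consists of the functions $\lambda^jp(t)$ with $\deg p\le j$. Regard $t$ and $\lambda$ as diagonal $n\times n$ matrices, and write $\|\cdot\|_F$ for the Frobenius norm.

I use a commutator estimate known from orthogonal polynomial ensembles (see Pastur and Shcherbina, 2011). For diagonal $D$,

$$2\|(I-P_j)DP_j\|_F^2=\|DP_j-P_jD\|_F^2=\sum_{i,l}(D_{ii}-D_{ll})^2(P_j)_{il}^2.$$

The matrix $(I-P_j)tP_j$ has rank at most one and operator norm at most one. Comparing $D=\lambda$ with $D=t$ gives $\|(I-P_j)\lambda P_j\|_F\le L$.

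The orthogonal projection $Q$ onto $\lambda H_j$ satisfies $Q=\lambda P_j\lambda^{-1}Q$, and $\lambda H_j$ has codimension at most one in $H_{j+1}$. Consequently

$$\|(I-P_j)P_{j+1}\|_F^2\le1+(L/\min\lambda)^2=:b_0.$$

For $T_j=(I-P_j)\cdots(I-P_0)$ this implies

$$\|T_j\|_F^2-\|T_{j+1}\|_F^2=\|P_{j+1}(I-P_j)T_j\|_F^2\le b_0.$$

With $n=\lceil4b_0k\rceil$ one gets $\|T_k\|_F^2\ge n-1-b_0k\ge n/2$. Averaging over sign vectors produces $\sigma\in\{\pm1\}^n$ with $\|T_k\sigma\|_\mu^2\ge1/2$. The keys are at least $c/k$ apart, so a small constant multiple of $k^{-s}\sigma$ extends to a function in $\Lambda_s$. ∎

On a Euclidean or polyhedral sphere the arc may be chosen circular or straight. All polynomials of degree at most $k$ then span at most $2k+1$ dimensions on it. The same choice of signs, with $n=4k+2$, gives the lower bound $ck^{-2s}$ for the optimal polynomial of degree $k$. On these spheres, in the ranges of Theorems 5.1 and 5.2, iteration therefore improves the worst error by at most a constant factor.

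**Theorem 6.2**

*If $K$ contains two opposite keys, then $R_k(K,s)\ge3/(64k)$ for all $k\ge1$ and $0<s\le1$. A linear output already gives this bound.*

*Proof:* Take $4k-1$ copies of $x$ and one of $-x$, and put $p=1/(4k)$. Let $\ell$ be linear with $\ell(x)=1$ and $|\ell|\le1$ on $S$. Then $f=\ell/2\in\Lambda_s$. The spaces $H_j$ are spanned alternately by the unit vectors $1$ and $\ell$, whose inner product is $1-2p$. Hence

$$\|E_k\|_\mu^2=p(1-p)(1-2p)^{2k}\ge\frac3{64k}.\qquad∎$$

**Theorem 6.3**

*Equation (1.3) holds for every norm, every closed $K$ with nonempty interior in $S$, and $0<s\le1$. If the norm is Euclidean, $K$ contains opposite keys and $s>1/2$, then $R_k(K,s)$ has the exact order $1/k$.*

*Proof:* One has $\Lambda_s\subset2\Lambda_{s'}$ for $s'<s$. A closed $K$ without opposite keys has a positive distance from $-K$. Thus (1.3) follows from Theorems 5.1, 5.2, 6.1 and 6.2.

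On a Euclidean sphere $H_j\subset H_{j+2}$. Let $f_j$ be the part of $f$ with the parity of $j$, and let $d_j$ be its uniform distance from $H_j$. Since $u$ is constant, Lemma A-2 gives $d_j\le C(j+1)^{-s}$: use $\sum f_j(z)\chi_z$ for even $j$, and the decomposition in Lemma 4.1 for odd $j$. Put

$$U_{-1}=f^-,\qquad U_j=f_j-g_j-g_{j-2}-\cdots.$$

Then $E_j=U_j+U_{j-1}$, and $\langle E_j,U_j\rangle=\langle E_j,f_j\rangle\le d_j\|E_j\|_\mu$. Expanding $\|E_j-U_j\|_\mu^2$ gives

$$\tfrac12\|E_j\|_\mu^2\le\|U_{j-1}\|_\mu^2-\|U_j\|_\mu^2+2d_j^2.$$

Summation yields $(k+1)\|E_k\|_\mu^2\le2\|f^-\|_\mu^2+4\sum_{j\le k}d_j^2$, which is bounded for $s>1/2$. ∎

## 7. Nonconvex Normalizations

By a *gauge* I mean a continuous function $\rho$, positive off the origin, with $\rho(\lambda x)=|\lambda|\rho(x)$. In this section $S=\{\rho=1\}$. Call $\rho$ *effective* if the pass is effective for every distribution on $S$.

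Say that $\rho$ has *order $d$* if $\rho(x)=\|x^{\otimes d}\|^{1/d}$ for some norm on $\mathbb R^{r^d}$. This normalizes the columns of Poggio's matrix $C_d$. Norms have order one. If $p\in H_d$ is positive off the origin, then $p^{1/d}$ has order $d$, whether or not it is convex.

**Theorem 7.1**

*Every gauge of finite order is effective. The bounds of Theorems 5.1 and 5.2 hold for it, with Euclidean distances in the hypotheses and constants depending also on $\rho$.*

*Proof:* The map $x\mapsto x^{\otimes d}$ sends $S$ into the unit sphere $S'$ of a norm. It does not decrease angles between lines, since their cosines are raised to the power $d$. Also, $\rho$ is Lipschitz on the Euclidean unit sphere. Every even Hölder function on $S$ is therefore the pullback of an even Hölder function on $S'$, with the same exponent and comparable bounds.

Apply Lemma 4.1 on $S'$ and substitute $(x^{\otimes d},\zeta^d)$. This gives series in $\mathcal A$ with

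$$F^\circ\sim(1-\zeta^{2d})^{-\beta},\qquad\Phi_f^\circ=F^\circ f+O\big(1+|1-\zeta^{2d}|^{s-\beta}\big)\quad(f\text{ even}).$$

Define

$$\Phi_f=d^{\beta-1}\sum_{j=0}^{d-1}\zeta^{2j}|x|^{2j}\,\Phi^\circ_{f/|x|^{2j}},\qquad F=\Phi_1,$$

using Lipschitz extensions in $F$. With $\pi(\zeta)=\sum_{j<d}\zeta^{2j}$, one has $F=d^{\beta-1}\pi F^\circ+O(1)$. The function

$$d^{\beta-1}\pi\,(1-\zeta^{2d})^{-\beta}=(\pi/d)^{1-\beta}(1-\zeta^2)^{-\beta}$$

differs from $(1-\zeta^2)^{-\beta}$ by a bounded function. Hence $F\sim(1-\zeta^2)^{-\beta}$. Treating odd functions as before gives (4.1), with $\zeta^{2d}$ in place of $\zeta^2$ on the right.

The new singularities lie at roots of unity other than $\pm1$. Near them the weights in Section 5 are bounded above and below. They are square integrable, since $2(\beta-s)<1$ in both proofs. They thus add only a constant to the right side of (4.4), and both proofs apply. ∎

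**Theorem 7.2**

*Every effective gauge is a limit of gauges of finite order, uniformly on bounded sets. The effective gauges and the gauges of finite order therefore have the same closure.*

*Proof:* Define

$$\rho_d(x)=\max\{|p(x)|^{1/d}:\ p\in H_d,\ \max\nolimits_S|p|\le1\}.$$

By duality between forms and symmetric tensors, $\rho_d$ has order $d$. Since $\rho_d\le\rho_{md}\le\rho$, the sequence $\rho_{j!}$ increases to $\rho_\infty=\sup_d\rho_d$.

For $\varepsilon>0$ let $U$ be the set of orthogonal matrices $O$ with $e^{-\varepsilon}\rho\le\rho\circ O\le e^\varepsilon\rho$. It is a neighbourhood of the identity. Composition with $O\in U$ changes $\max_S|p|$, for $p\in H_k$, by a factor between $e^{-\varepsilon k}$ and $e^{\varepsilon k}$. Thus $e^{-\varepsilon}\rho_\infty\le\rho_\infty\circ O\le e^\varepsilon\rho_\infty$, and $\rho_\infty$ is continuous.

Let $\mu$ be the radial image on $S$ of the uniform distribution of directions. Choose $D=\dim H_k$ points $x_i\in S$ maximizing the absolute determinant of a basis of $H_k$. Cramer's rule gives $\max_S|p|\le\sum_i|p(x_i)|$ for $p\in H_k$. Applying this to $p\circ O$ gives

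$$\max\nolimits_S|p|\le e^{2\varepsilon k}\sum_i\big|p\big(Ox_i/\rho(Ox_i)\big)\big|\qquad(O\in U).$$

Under Haar measure on the orthogonal group, each point $Ox_i/\rho(Ox_i)$ has distribution $\mu$. Integration over $U$ therefore gives $\max_S|p|\le C_\varepsilon De^{2\varepsilon k}\|p\|_\mu$. Consequently

$$\kappa_k(x)^{1/2}=\max_{p\in H_k,\ \|p\|_\mu\le1}|p(x)|\le C_\varepsilon De^{2\varepsilon k}\rho_\infty(x)^k.$$

As $\varepsilon$ is arbitrary, $\rho_\mu\le\rho_\infty\le1$ on $S$. If $\rho$ is effective, Theorem 2.1 forces $\rho_\infty=1$ almost everywhere on $S$, and then everywhere by continuity. Dini's theorem shows that $\rho_{j!}\to\rho$ uniformly on bounded sets. The last assertion follows from Theorem 7.1. ∎

The condition excludes some smooth gauges. In the plane, Chebyshev's bound on the leading coefficient gives $|p(0,1)|\le2^{d-1}\max_{|t|\le1}|p(1,t)|$ for $p\in H_d$. A gauge of order $d$ is a supremum of functions $|p|^{1/d}$. Every effective gauge must therefore satisfy $\rho(0,1)\le2\max_{|t|\le1}\rho(1,t)$.

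## 8. Conclusion

When the keys have a density, the corrections of higher degree cannot always repair those of lower degree, and a single pass fails. Normalizing the keys in any norm removes this obstruction for every distribution. The mean square error then has the usual order $k^{-2s}$ for Hölder exponents $s<1/2$, and for all $s<1$ if the keys stay away from their opposites. One unevenly weighted pair of opposite keys is enough to limit the worst-case rate to $1/k$.

Some finer questions are not settled here. I have not removed the $o(1)$ in (1.3) at $s=1$ in the first case. In the second case it remains at $s=1/2$ and, for non-Euclidean norms, at $s>1/2$. Theorem 7.2 does not decide which individual limits of gauges of finite order are effective. The dependence of the constants on the dimension has not been estimated.

## Appendix

The first lemma uses the classical combination of duality and analytic continuation. Colbrook (2026, Lemma 2.1) applies the same device to band-limited functions.

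**Lemma A-1**

*Let $\Psi$ be continuous on $[0,\infty)^N$ and positively homogeneous of degree one, and let $\eta>0$. For all large $n$ there is a form $Q_n$ of degree $n$ with*

$$|Q_n(t)-\Psi(t_1^n,\dots,t_N^n)|\le\eta\quad\text{on }[0,1]^N,$$

*and the sum of its absolute coefficients is bounded independently of $n$.*

*Proof:* Let $\Gamma=\{v\in[0,1]^N:\max v_i=1\}$. Consider the geometric means $v^\lambda=\prod v_i^{\lambda_i}$, where $\lambda_i\ge0$, $\sum\lambda_i=1$ and $0^0=1$. I claim that their span is dense in $C(\Gamma)$.

Otherwise a nonzero finite signed measure $\nu$ annihilates them. Let $\Gamma_J$ be the part of $\Gamma$ on which exactly the coordinates in $J$ are positive. Choose $J$ maximal with $\nu|_{\Gamma_J}\ne0$. For $\lambda$ with support $J$, maximality gives $\int_{\Gamma_J}v^\lambda d\nu=0$. This integral is holomorphic on

$$\{\lambda\in\mathbb C^J:\ \textstyle\sum\lambda_i=1,\ \operatorname{Re}\lambda_i>0\},$$

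so it vanishes throughout that set.

Fix a real point $\lambda^0$ of this set and an index $j\in J$. The coordinates $\log(v_i/v_j)$, $i\in J\setminus\{j\}$, identify $\Gamma_J$ with $\mathbb R^{|J|-1}$. Varying the imaginary part of $\lambda$ shows that, in these coordinates, the Fourier transform of $v^{\lambda^0}\nu|_{\Gamma_J}$ vanishes. Thus $\nu|_{\Gamma_J}=0$, a contradiction.

Choose a finite sum $\sum c_\lambda v^\lambda$ within $\eta/2$ of $\Psi$ on $\Gamma$. By homogeneity the same bound holds on $[0,1]^N$. For large $n$, replace each $\lambda$ by a nearest probability vector $\lambda'\in n^{-1}\mathbb Z^N$ with the same support. Then $v^{\lambda'}\to v^\lambda$ uniformly as $n\to\infty$, and $Q_n(t)=\sum c_\lambda t^{n\lambda'}$ has the required properties. ∎

The second lemma is the usual construction from a Jackson kernel.

**Lemma A-2**

*Let $S$ be the unit sphere of a norm, with $u$ as in (3.1). For every integer $q\ge1$ there are finitely many $z\in S$ and nonnegative $p_z\in H_{2q}$ such that $\chi_z=p_z/u^q$ satisfies*

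$$\sum_z\chi_z=1,\qquad\sum_z\chi_z(x)\Delta(x,z)\le C(r)/q\quad\text{on }S.$$

*Proof:* Put $b=\lfloor q/r\rfloor+1$ and $G(\cos\varphi)=(\sin b\varphi/\sin\varphi)^{2r}$. Then $G$ is an even polynomial of degree at most $2q$. For a Euclidean unit vector $\xi$, the function $u^qG(x\cdot\xi/|x|)$ is therefore a nonnegative element of $H_{2q}$.

Let $\varphi\in[0,\pi/2]$ be the angle between the lines through $x$ and $\xi$. One has $G\le C\min(b,1/\varphi)^{2r}$, and $G\ge cb^{2r}$ for $\varphi\le1/b$. Integration over $\xi$ gives

$$Z:=\int G\,d\xi\ge cb^{r+1},\qquad\int\varphi\,G\,d\xi\le Cb^r,$$

where $Z$ does not depend on $x$. Divide the Euclidean sphere into Borel cells of diameter at most $1/q$. For each cell choose $z\in S$ with direction in that cell, and let $p_z$ be the integral of $u^qG/Z$ over it. Then $\sum\chi_z=1$. Since $\Delta(x,z)\le C(\varphi+1/q)$ on the cell, the second estimate follows. ∎
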